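\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Multi-Level Associative Memories with Constant Recall Time and Almost Linearly Many Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salavati and Karbasi showed that a multi-level neural network can memorize $a^{rn}$ patterns of length $n$ and rank $rn$, for some $a>1$. Later memories of exponential capacity correct a linear number of errors. Those built on sparse graphs, however, need a number of recall steps that grows with $n$.

We show that a constant number of steps is enough, with almost linearly many synapses. For threshold neurons with $S$ states, we obtain every base $a<S$ and exact recall from a constant fraction of adversarial errors, in $O(d)$ steps and with $n\,2^{(\log n)^{1/d+o(1)}}$ synapses, for every fixed $d\ge2$. A threshold network of this depth and size cannot even compute the parity of $n$ bits. We also prove that, at constant depth, $O(n)$ synapses do not suffice, whatever the activation functions are.
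\end{abstract}

\section{Introduction}
An associative memory receives a corrupted pattern and has to return the stored one. It is usually judged by how many patterns it holds and how many errors it removes. Two costs matter as well: the number of synapses and the time taken by a recall.

Exponential capacity becomes possible when the patterns obey linear constraints \cite{KSS}. Salavati and Karbasi \cite{SK} arranged such constraints in a local and a global level. Their capacity theorem \cite[Theorem~3]{SK} provides $a^{rn}$ patterns of length $n$ and rank $rn$, for some $a>1$. Their recall theorem covers one error in each local network, with high probability. Subsequent work reached a linear number of errors, first random \cite{KSS14} and then adversarial \cite{CF}. The network of \cite{CF} has bounded degree, and so it needs $\Omega(\log n)$ steps in the worst case.

This paper strengthens the capacity theorem of \cite{SK} as follows. The base $a$ can be any number below the alphabet size $S$, which no base can exceed. Every pattern is recalled exactly from any $\delta n$ errors, for a constant $\delta>0$. Most importantly, recall is a single pass through $O(d)$ layers of threshold neurons with
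\begin{equation}\label{eq:size}
n\cdot 2^{O((\log n)^{1/d}(\log\log n)^3)}
\end{equation}
synapses, for any integer $2\le d\le\log\log n$. Already for $d=2$ this is $n^{1+o(1)}$ at a fixed depth.

The bound \eqref{eq:size} lies below a familiar barrier. A threshold circuit of depth $t$ needs $n^{1+\Omega(3^{-t})}$ wires to compute the parity of $n$ bits \cite{IPS}. Hence no decoder of fixed depth that evaluates even one parity check of linear length can attain \eqref{eq:size}. We avoid the barrier by using constraints over the reals, as in \cite{SK}. For such constraints, one neuron can test a long sum.

The result has a price. The network has $n^{1+o(1)}$ hidden neurons rather than $O(n)$. Its weights are fixed in advance and only biases are learned, so it does not learn an arbitrary given subspace. Like the capacity theorem of \cite{SK}, ours asserts the existence of suitable pattern sets.

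Section~\ref{sec:form} fixes the model and reviews earlier work. Section~\ref{sec:learn} gives the learning rule, and Section~\ref{sec:multi} builds the recall network. The capacity theorem and the lower bound are proved in Section~\ref{sec:cap}. Section~\ref{sec:future} lists open questions.

\section{Problem Formulation}\label{sec:form}
Neurons take states in $\mc S=\{0,\dots,S-1\}$, where $S\ge2$ is fixed. As in \cite{SK}, a neuron forms a weighted sum $h=\sum_i w_is_i$ of its inputs and moves to the state $f(h)$. Our construction uses only \emph{threshold neurons}, for which
\[
f(h)=\min\{c,\max\{0,h-\theta\}\},\qquad c\in\{1,S-1\}.
\]
The weights and the bias $\theta$ are integers. For $c=1$ this is a Boolean threshold gate.

A \emph{network} is an acyclic graph of neurons with $n$ inputs and $n$ distinct output neurons. Its \emph{size} is the number of edges, or synapses. Its \emph{depth} is the length of a longest path, which is the number of parallel steps in a recall. It \emph{recalls $X\subseteq\mc S^n$ from $e$ errors} if it outputs $x$ whenever $x\in X$ and the input differs from $x$ in at most $e$ positions. The positions and the values of the errors are arbitrary.

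Logarithms are binary unless a base is shown, and $[m]=\{1,\dots,m\}$. Constants hidden in $O(\cdot)$ depend at most on $S$. The \emph{density} of a set $E$ in a set $A$ is $|E\cap A|/|A|$.

\subsection{Related Works}
The Hopfield network \cite{Hop} recalls $\Theta(n/\log n)$ random patterns exactly \cite{MPRV}. Kumar, Salavati and Shokrollahi \cite{KSS} obtained exponential capacity for patterns in a subspace, and \cite{SK} added a learning algorithm and a second level. With overlapping clusters, Karbasi, Salavati and Shokrollahi \cite{KSS14} correct a linear number of random errors. Mazumdar and Rawat \cite{MR} learn a random sparse constraint matrix and correct $n/\mathrm{polylog}\,n$ adversarial errors. Chaudhuri and Fiete \cite{CF} correct a linear number of adversarial errors with $O(n)$ neurons of bounded degree. The two-layer memory of \cite{KKL} has capacity exponential in its number of hidden neurons, but it is densely connected and is analyzed under Gaussian noise.

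Bounded degree forces slow recall. An output that is not constant on the patterns must depend on more than $e$ inputs, since otherwise the noise could overwrite all of them. With fan-in at most $\Delta$, recall thus takes at least $\log e/\log\Delta$ steps.

In coding theory, expander codes are decoded in $O(\log n)$ parallel rounds \cite{SS,Zem}, and codes of constant rate can be list decoded in logarithmic depth \cite{DHIP}. Goldwasser et al.\ \cite{GGHKR} give decoders of constant depth for codes of vanishing rate. Small circuits of bounded depth are known for \emph{encoding}, with arbitrary gates \cite{GHKPV} and with threshold gates \cite{CT}. We know of no earlier memory or code of positive rate that is decoded from a constant fraction of adversarial errors at fixed depth with $n^{1+o(1)}$ wires.

Several of our tools are borrowed. Lemma~\ref{lem:tools} contains the standard existence proofs for dispersers \cite{Sip} and superimposed codes \cite{KS}. Lemma~\ref{lem:flag} adapts the nested tests that Kumar and Mon \cite{KM} and Cohen and Yankovitz \cite{CY} use for relaxed local correction, and analyzes them by a Calder\'on--Zygmund stopping argument. The constraints in Lemma~\ref{lem:one} form a product code \cite{Eli}, and Lemma~\ref{lem:boost} runs two rounds of Z\'emor's decoder \cite{Zem}. The main new work is the recovery of erased symbols in Lemmas~\ref{lem:line}--\ref{lem:all}.

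\section{Learning Algorithm}\label{sec:learn}
Let $W$ be an integer matrix with $n$ columns. It divides $\mc S^n$ into classes
\[
X(x^*)=\{x\in\mc S^n: W(x-x^*)=0\}.
\]
The \emph{cost} of $W$ is the logarithm, to base $S$, of the number of classes. Cost is subadditive when matrices are stacked. A \emph{check} is a constraint of the form $\sum_{i\in Q}v_i=0$. Its row costs at most $1+\log n$.

Differences of patterns have entries in $\Sigma=\{1-S,\dots,S-1\}$. We represent a symbol of $\Sigma$ by $2S-2$ bits, the symbol being the number of ones minus $S-1$. Every bit string then represents a symbol. The representation is \emph{sorted} if its ones come first. A \emph{circuit} is an acyclic graph of Boolean threshold gates, with size and depth as above.

A \emph{corrector} of length $n$ and radius $e$ is a matrix $W$ together with a circuit that outputs $v$ whenever $v\in\Sigma^n$, $Wv=0$, and the input $y\in\Sigma^n$ differs from $v$ in at most $e$ positions. Its cost is the cost of $W$.

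Given a corrector, learning needs one clean example $x^*$. It sets the biases of two extra layers.
\begin{enumerate}
\item For a query $\tilde x$, the first layer computes the bits $[\tilde x_i\ge x_i^*+t]$ for $2-S\le t\le S-1$. These bits represent $y=\tilde x-x^*$ and feed the corrector.
\item Output neuron $i$ sums the bits of the corrector's $i$th output, adds $x_i^*-(S-1)$, and clips the result to $\mc S$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Suppose the corrector has radius $e$ and cost at most $\varepsilon n/2$. The learned network recalls $X(x^*)$ from $e$ errors. For all but a fraction $S^{-\varepsilon n/2}$ of the vectors $x^*\in\mc S^n$, we have $|X(x^*)|\ge S^{(1-\varepsilon)n}$.
\end{theorem}
\begin{proof}
If $x\in X(x^*)$, then $v=x-x^*$ satisfies $Wv=0$, and $y$ differs from $v$ exactly where $\tilde x$ differs from $x$. The corrector returns $v$, so the network returns $x$. There are at most $S^{\varepsilon n/2}$ classes. Those with fewer than $S^{(1-\varepsilon)n}$ members therefore contain at most $S^{n-\varepsilon n/2}$ vectors in total.
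\end{proof}

\section{Multi-level Network Architecture}\label{sec:multi}
We now build the corrector. Local networks first reduce the fraction of errors to $n^{-o(1)}$. Next, a small set containing all remaining errors is marked as erased. Finally, each position is sent to a block in which few symbols are erased, and is recovered there by one long sum. The blocks come in many sizes. The difficulty is to arrange that the work at one size does not wait for the work at the others.

We describe the later stages first. Until Lemma~\ref{lem:boost}, the length is a sufficiently large power of two, $m=2^\ell$, and
\[
\lambda=\lceil\log\ell\rceil,\qquad D=3\ell,\qquad \Gamma=D^{3\lambda}=2^{O(\lambda^2)}.
\]
Sets are given to circuits as indicator vectors. One gate of size $|A|$ compares $|E\cap A|$ with a fixed number. We also use one known fact: the sum and the product of $N$ signed integers of $N$ bits can be computed in binary by threshold circuits of constant depth, with size and weights $N^{O(1)}$ \cite{CSV,HAB}.

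\subsection{Two combinatorial tools}
\begin{lemma}\label{lem:tools}
Let $A$ be a set whose size is a power of two, at most $m$.

(a) For every power of two $u\le|A|$, there are $D$ partitions of $A$ into $u$ equal parts with the following property. If at most half of the parts of each partition are declared bad, then fewer than $2u$ elements lie in bad parts of all $D$ partitions.

(b) For every $k\ge2$ there is a \emph{$k$-isolating family} of $3k^2\ell$ subsets of $A$: whenever $i\in H\subseteq A$ and $|H|\le k$, some member $Q$ satisfies $Q\cap H=\{i\}$.
\end{lemma}
\begin{proof}
(a) Choose independent uniform partitions with labeled parts. There are at most $2^{uD}$ choices of bad labels and at most $m^{2u}$ sets of $2u$ elements. For fixed choices, all $2u$ elements receive bad labels in all partitions with probability at most $2^{-2uD}$. The union bound is $2^{u(2\ell-D)}<1$.

(b) Put each element in each set independently with probability $1/k$. One set isolates $i$ in $H$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$. There are at most $m^k$ pairs $(H,i)$, and $m^k\exp(-k\ell)<1$.
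\end{proof}

\subsection{From errors to erasures}
Put $\tau=2^{-4\lambda}\le\ell^{-4}$.

\begin{lemma}\label{lem:flag}
There are $O(m/\ell^2)$ checks and a circuit of constant depth and size $O(m\ell^2)$ with the following property. Suppose $v\in\Sigma^m$ satisfies the checks and the input $y$ differs from $v$ in $e<\tau m$ positions. Then the circuit outputs a set $E$ that contains these positions and has $|E|\le2e/\tau$.
\end{lemma}
\begin{proof}
Consider a dyadic interval of length $F$, where $1/\tau\le F\le m$, and put $k=\tau F$. Choose $\ell$ random maps from the interval to $2^{13}k$ buckets, with separate buckets for each map. Fix a set of size $z\in[k,2k)$ and reveal its $\ell z$ images in turn. Each falls in an occupied bucket with conditional probability at most $2^{-12}$. This happens at least $\ell z/4$ times with probability at most $2^{\ell z}2^{-3\ell z}=m^{-2z}$.

Since $\sum_{z\ge1}m^zm^{-2z}<1$, we can fix maps for which every such set has fewer than $\ell z/4$ collisions. The number of images that share a bucket is at most twice the number of collisions. Hence at least $\ell k/2$ buckets contain exactly one element of the set.

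Make every nonempty bucket of every such interval a check. This gives at most $2^{13}\ell^2\tau m$ checks. An interval raises an alarm if $y$ violates at least $\ell k/2$ of its checks, and $E$ is the union of the alarmed intervals. Each position lies in at most $\ell^2$ checks, so the depth and size are as claimed.

An alarmed interval contains at least $\tau F/2$ errors, because each error affects $\ell$ of its checks. The maximal alarmed intervals are disjoint, so $|E|\le2e/\tau$.

Now fix an error. Take the longest dyadic interval containing it in which the errors have density at least $\tau$. This interval has length at least $1/\tau$, and it is not $[m]$. Its parent has density below $\tau$, so its own number of errors lies in $[k,2k)$. A check containing exactly one error is violated. The interval therefore raises an alarm.
\end{proof}

\subsection{Recovery coefficients}
The next lemma writes an erased symbol as an integer combination of unerased ones. Its circuit has polynomial size. Let $K\ge2$ be a power of two, to be chosen later, and put
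\[
\beta=2^{-3\lambda}/K,\qquad \kappa=48\ell\,\Gamma/\sqrt K .
\]

\begin{lemma}\label{lem:line}
There is an absolute integer constant $c_0$ such that, for every power of two $B\le m$, there are a system $\mc R_B$ of at most $\kappa B$ checks on $[B]$ and a circuit of constant depth and size at most $(\Gamma B)^{c_0}$ with the following property. Given $E\subseteq[B]$ and $\{i\}$, the circuit outputs $\gamma\in\mathbb Z^B$ with $\|\gamma\|_1\le B^4$. If $|E|<\beta B$, then $\gamma$ vanishes on $E$, and $v_i=\sum_p\gamma_pv_p$ for every $v$ that satisfies $\mc R_B$.
\end{lemma}
\begin{proof}
\emph{Checks.} Build a tree of blocks with root $[B]$. A block $A$ with $|A|\le K$ is a leaf. Otherwise put $u=2^{\lceil(\log|A|)/4\rceil}$, and let the children of $A$ be the $Du$ parts given by Lemma~\ref{lem:tools}(a). In this case also impose, as checks, a $2u$-isolating family on $A$. It has at most $48\ell\sqrt{|A|}\le48\ell|A|/\sqrt K$ members.

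All blocks at depth $j$ have the same size $B_j\le B^{(3/4)^j}$. Thus the leaves have a common depth $t\le3\lambda$, and $\prod_jB_j\le B^4$. The internal blocks have total size $B\sum_{j<t}D^j\le\Gamma B$. This gives at most $\kappa B$ checks.

\emph{Coefficients.} Call a block at depth $j$ \emph{good} if $E$ has density less than $2^j\beta$ in it. A good leaf has density below $1/K$, so it is disjoint from $E$. An element of an internal block $A$ is \emph{stranded} in $A$ if it lies in no good child. For a stranded $p$, let $Q_A(p)$ be the first check of $A$ whose only stranded element is $p$. If there is no such check, or if $p$ is not stranded, put $Q_A(p)=\emptyset$.

For $p\in A$, a child $A'$ and $q\in A'$, define
\[
M_A(p;A',q)=[q=p]-[q\in Q_A(p)]
\]
if $A'$ is the first good child containing $q$, and let it be $0$ otherwise. Suppose that $A$ is good. By Markov's inequality, at most half of the parts of each partition fail to be good. So fewer than $2u$ elements are stranded, and each of them has a nonempty $Q_A(p)$. It follows that
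\begin{equation}\label{eq:step}
v_p=\sum_{A',q}M_A(p;A',q)\,v_q .
\end{equation}
Indeed, this reads $v_p=v_p$ when $p$ is not stranded, and it is the check $Q_A(p)$ when $p$ is stranded. Only good children contribute to the sum.

Now set
\begin{equation}\label{eq:paths}
\gamma_p=\sum\ \prod_{j=1}^{t}M_{A_{j-1}}(p_{j-1};A_j,p_j),
\end{equation}
where the sum runs over all root-to-leaf paths $A_0,\dots,A_t$ and all $p_j\in A_j$ with $p_0=i$ and $p_t=p$. If $|E|<\beta B$, the root is good. Iterating \eqref{eq:step} then gives $v_i=\sum_p\gamma_pv_p$, and $\gamma$ is supported on good leaves. For every $E$ we have $\sum_{A',q}|M_A(p;A',q)|\le|A|$, so $\|\gamma\|_1\le B^4$.

\emph{Circuit.} Whether a block is good depends directly on $E$, and not on any other block. Hence all the numbers $M_A(p;A',q)$ are computed simultaneously, in constant depth and size $(\Gamma B)^{O(1)}$. For each $i$, the sums \eqref{eq:paths} have at most $\prod_{j<t}DB_j\le\Gamma B^4$ terms in all. Compute all the products in parallel, then all the sums, and finally select the vector that belongs to the given $i$.
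\end{proof}

\subsection{Recalling one symbol}
We next recover one requested symbol from a block of length $F$ with about $F$ synapses. The side lengths of the product below are chosen so that each use of Lemma~\ref{lem:line} is paid for by the positions beneath it. Put $\sigma=\beta^{c_0\lambda}$.

In Lemmas~\ref{lem:one} and~\ref{lem:all}, $F\le m$ is a power of two. The vector $v\in\Sigma^F$ satisfies the checks of the lemma, and $y\in\Sigma^F$ agrees with $v$ outside $E\subseteq[F]$.

\begin{lemma}\label{lem:one}
There are at most $c_0\lambda\kappa F$ checks and a circuit of constant depth and size $F\Gamma^{O(1)}$ that, given $y$, $E$ and $\{i\}$ with $|E|<\sigma F$, outputs the sorted representation of $v_i$.
\end{lemma}
\begin{proof}
Put $F_0=F$. As long as $F_{j-1}>1$, put
\[
B_j=2^{\lceil(\log F_{j-1})/c_0\rceil},\qquad F_j=F_{j-1}/B_j .
\]
Since $\log F_j\le(1-1/c_0)^j\ell$, we reach $F_L=1$ with $L\le c_0\lambda$. Identify $[F]$ with $[B_1]\times\dots\times[B_L]$. For each $j$, impose $\mc R_{B_j}$ on every line in direction $j$. This gives at most $L\kappa F$ checks.

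A prefix $\pi=(p_1,\dots,p_j)$ has $F_j$ extensions. Call it \emph{light} if $E$ has density less than $\beta^{L-j}$ among them. The empty prefix is light, and a light prefix of length $L$ is a position outside $E$.

For a prefix $\pi$ of length $j-1$, let $E_\pi$ be the set of $q\in[B_j]$ for which $(\pi,q)$ is not light. Let $\gamma^\pi$ be the vector that Lemma~\ref{lem:line} computes from $E_\pi$ and the $j$th coordinate $i_j$ of $i$. If $\pi$ is light, then $|E_\pi|<\beta B_j$ by Markov's inequality. Hence
\[
v(\pi,i_j,\dots,i_L)=\sum_q\gamma^\pi_q\,v(\pi,q,i_{j+1},\dots,i_L),
\]
and only light prefixes $(\pi,q)$ contribute. Applying this for $j=1,\dots,L$ gives
\begin{equation}\label{eq:long}
v_i=\sum_{p\in[F]}y_p\prod_{j=1}^{L}\gamma^{(p_1,\dots,p_{j-1})}_{p_j}.
\end{equation}

The circuit has four stages, each of constant depth. The first tests all prefixes for lightness and obtains the sets $\{i_j\}$ from $\{i\}$ by OR gates. Its size is $O(\lambda F)$. The second computes all the vectors $\gamma^\pi$ in parallel. For each $j$ this takes size at most
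\[
(F/F_{j-1})(\Gamma B_j)^{c_0}\le(2\Gamma)^{c_0}F .
\]
The third computes each term of \eqref{eq:long} in two's complement, with size $\ell^{O(1)}$ per term. A term has absolute value at most $SF^4$.

The right side of \eqref{eq:long} is now a linear form in $O(F\ell)$ bits, with weights $O(F^4)$. Its value is known to lie in $\Sigma$. The fourth stage compares it with the $2S-2$ thresholds $2-S,\dots,S-1$, using one gate for each.
\end{proof}

\subsection{Recalling all symbols}
Using Lemma~\ref{lem:one} once per position would take quadratic size. Instead, we send most requests to short blocks, so that every block receives few of them. Fix an integer $2\le d\le\lambda$ and put
\[
s=\lceil\ell^{1/d}\rceil,\quad G=D^{2s+1},\quad
k_h=64^{s^h},\quad \sigma_h=4^{-2sh}\sigma .
\]

\begin{lemma}\label{lem:all}
For $0\le h\le d$ there are at most $G^hc_0\lambda\kappa F$ checks and a circuit of depth $O(h+1)$ and size $(2G)^hF\Gamma^{O(1)}$ with the following property. Given $y$, $E$ and $H\subseteq[F]$ with $|E|<\sigma_hF$ and $|H|\le k_h$, it outputs the sorted representation of $v_i$ at every position $i\in H$.
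\end{lemma}
\begin{proof}
We use induction on $h$, for all $F$ at once. For $h=0$, impose the checks of Lemma~\ref{lem:one} and take a $64$-isolating family. For each of its $O(\ell)$ members $Q$, run the circuit of Lemma~\ref{lem:one} with $H\cap Q$ as the request. At position $i$, output the bitwise OR of the answers for those $Q\ni i$ with $|H\cap Q|=1$. If $i\in H$, there is such a $Q$, and all these answers equal $v_i$.

Let $h\ge1$, and write $k=k_{h-1}$ and $u=k/2$. Build a tree of blocks with root $[F]$. A block is a leaf if it has size at most $k$ or depth $2s$. Otherwise its children are the $Du$ parts given by Lemma~\ref{lem:tools}(a). Each position lies in at most $\sum_{j\le2s}D^j\le G$ blocks. On every block, impose the checks for $h-1$.

Call a block $A$ at depth $j$ \emph{good} if
\[
|H\cap A|\le k_h(4/u)^j\quad\text{and}\quad |E\cap A|<4^j\sigma_h|A| .
\]
Let $H_A$ consist of the elements of $H\cap A$ that lie in no good child of $A$. For a leaf this is all of $H\cap A$. On all blocks in parallel, run the circuit for $h-1$ with erasures $E\cap A$ and requests $H_A$.

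We claim that this circuit answers correctly on every good block $A$. The density of $E$ in $A$ is below $4^{2s}\sigma_h=\sigma_{h-1}$, so it remains to show that $|H_A|\le k$. If $A$ is internal, each of the two conditions fails for at most a quarter of the parts of each partition, by Markov's inequality. Lemma~\ref{lem:tools}(a) then gives $|H_A|<2u=k$. If $A$ is a leaf of size at most $k$, there is nothing to prove. If $A$ has depth $2s$, then, since $k\ge64$,
\[
|H_A|\le k^s(8/k)^{2s}\le1 .
\]

At position $i$, output the bitwise OR of the answers from the good blocks $A$ with $i\in H_A$. All these answers are correct. For $i\in H$ there is at least one: start at the root, which is good, and move to a good child containing $i$ for as long as there is one.

Goodness is computed directly from $E$ and $H$ for all blocks at once. The induction step therefore adds only a constant to the depth, although the tree may have depth $2s$. If $z_h$ bounds the size per position, we can take $z_h=G(z_{h-1}+O(D))$. This is at most $2Gz_{h-1}$ once $z_0=\Gamma^{O(1)}$ is chosen large enough. The number of checks per position grows by a factor of at most $G$.
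\end{proof}

\begin{lemma}\label{lem:sparse}
For some integer constant $c_1$ there are correctors of length $m$ and cost $O(m/\ell)$ with the following parameters:

(a) constant depth, size $m^{O(1)}$ and radius $m/R(m)$, where $R(m)=2^{c_1\lambda^2}$;

(b) depth $O(d)$, size at most $mR_d(m)$ and radius $m/R_d(m)$, where $R_d(m)=2^{c_1s\lambda^3}$.
\end{lemma}
\begin{proof}
Both correctors first compute $E$ by Lemma~\ref{lem:flag}.

(a) Take the least $K$ with $\kappa\le\ell^{-2}$, so that $\log(1/\beta)=O(\lambda^2)$. If there are at most $\tau\beta m/4$ errors, then $|E|<\beta m$. Impose $\mc R_m$, apply Lemma~\ref{lem:line} for every $i$, and evaluate $\sum_p\gamma_py_p$.

(b) Take the least $K$ with $G^dc_0\lambda\kappa\le\ell^{-2}$. Since $d\le\lambda$, both $\log((2G)^d)$ and $\log K$ are $O(s\lambda^2)$. Hence $\log(1/\sigma_d)=O(s\lambda^3)$. If there are at most $\tau\sigma_dm/4$ errors, then $|E|<\sigma_dm$. Apply Lemma~\ref{lem:all} with $h=d$ and $H=[m]$. This is allowed because $k_d\ge64^\ell\ge m$.

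In both cases there are $O(m/\ell^2)$ checks, each of cost at most $\ell+1$.
\end{proof}

\subsection{A constant fraction of errors}
It remains to build the local networks that precede these correctors.

\begin{lemma}\label{lem:boost}
Suppose there is a corrector of length $g$, radius $\alpha g$, cost $\rho g$, size $zg$ and depth $t$, where $0<\alpha<1$. Let $g$ divide $m$. Then there are a matrix of cost at most $2\rho m$ and a circuit of size $2zm$ and depth $2t$ with the following property. If $v\in\Sigma^m$ is in the kernel and the input differs from $v$ in at most $\alpha^2m/8$ positions, then the output differs from $v$ in at most $2m/(\alpha g)$ positions.
\end{lemma}
\begin{proof}
Let the first partition of $[m]$ consist of $N=m/g$ consecutive blocks. Choose a second partition into $N$ labeled blocks of size $g$ at random. Fix a union $U$ of first blocks with $|U|\le\alpha m/8$, and a set of $b$ labels with $\alpha bg>2N$. Put $k=\lceil\alpha bg\rceil$. The blocks with these labels contain at least $k$ elements of $U$ with probability at most
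\[
\binom{bg}{k}(\alpha/8)^k\le(3/8)^k<4^{-N}.
\]
There are at most $4^N$ choices of $U$ and of the labels. So we can fix a second partition in which, for every such $U$, at most $2N/(\alpha g)$ blocks contain more than $\alpha g$ elements of $U$.

Impose the given constraints on all blocks of both partitions. Run the corrector on the first blocks, and then on the second blocks. After the first round, all errors lie in the union $U$ of the blocks that had more than $\alpha g$ errors, and $|U|\le\alpha m/8$. After the second round, they lie in at most $2N/(\alpha g)$ blocks of size $g$.
\end{proof}

\begin{theorem}\label{thm:recall}
For every $S\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $n$ and every integer $2\le d\le\log\log n$, there is a corrector of length $n$, cost at most $\varepsilon n$, radius $\delta n$ and depth $O(d)$, whose size is bounded by \eqref{eq:size}. Its weights are integers of magnitude $n^{O(1)}$.
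\end{theorem}
\begin{proof}
Let $m_4$ be the power of two with $n\le m_4<2n$, and let $\ell$, $\lambda$ and $s$ refer to $m_4$. Put
\[
m_3=R_d(m_4)^2,\qquad m_{j-1}=R(m_j)^2\quad(j=3,2,1).
\]
These are powers of two, and they tend to infinity with $n$, uniformly in $d$. We have $\log m_3=O(s\lambda^3)=o(\ell)$, since $d\ge2$. In turn, $\log m_2=O(\lambda^2)$, $\log m_1=O(\log^2\lambda)$ and $\log m_0=O((\log\log\lambda)^2)$. For large $n$, therefore, $m_0<m_1<\dots<m_4$ and $m_0\le\lambda$.

We start with length $g=m_0$. Let $V$ be the number of nonzero integer vectors of length $g$ with at most $2\alpha_0g$ nonzero entries, each of magnitude at most $2S-2$. Then $V\le2^{H_2(2\alpha_0)g}(4S)^{2\alpha_0g}$ for $\alpha_0\le1/4$, where $H_2$ is the binary entropy function. A uniform $w\in[V+1]^g$ is orthogonal to a given one of these vectors with probability at most $1/(V+1)$. So some $w$ is orthogonal to none of them.

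The row $w$ costs at most $\log_S(Sg(V+1))$. This is at most $\varepsilon g/40$ if $\alpha_0=\alpha_0(S,\varepsilon)$ is small and $g$ is large. Distinct vectors of $\Sigma^g$ in the kernel of $w$ differ in more than $2\alpha_0g$ positions. A lookup table in disjunctive normal form is thus a corrector of radius $\alpha_0g$, constant depth and size $2^{O(g)}\le2^{O(\lambda)}$.

For $j=1,\dots,4$, put $\alpha_j=\alpha_{j-1}^2/8$. Apply Lemma~\ref{lem:boost} at length $m_j$ to the corrector of length $m_{j-1}$. It reduces $\alpha_jm_j$ errors to at most
\[
\frac{2m_j}{\alpha_{j-1}m_{j-1}}\le\frac{m_j}{\sqrt{m_{j-1}}}
\]
errors, for large $n$. By the choice of $m_{j-1}$, these are removed by Lemma~\ref{lem:sparse}(a) if $j\le3$, and by Lemma~\ref{lem:sparse}(b) if $j=4$. Stacking the constraints and composing the circuits gives a corrector of length $m_j$ and radius $\alpha_jm_j$.

Each of the four steps doubles the cost per position and adds $o(1)$. The final cost is at most $(16\varepsilon/40+o(1))m_4\le\varepsilon n$. Each step doubles the depth and adds $O(d)$. Each step doubles the size per position and adds at most $m_3^{O(1)}=2^{O(s\lambda^3)}$. Since $s\le4(\log n)^{1/d}$, this gives \eqref{eq:size}. All weights used are polynomial in $n$.

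Finally, fix the last $m_4-n$ symbols to $0$ and delete the corresponding columns. This does not increase the cost. Take $\delta=\alpha_4$.
\end{proof}

\subsection{Some remarks}
The use of real constraints matters in \eqref{eq:long}. Over the binary field that sum would be a parity, and the lower bound of \cite{IPS} would rule out a general circuit for it of the size we use. Over the reals it takes $2S-2$ neurons.

As in \cite{SK}, recall begins with local networks on disjoint sub-patterns and ends with a global level. The update rule is different from the bit-flipping rule used there. The constants have not been optimized, and the result is asymptotic.

\section{Pattern Retrieval Capacity}\label{sec:cap}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $S\ge2$, $0<r<1$ and $1<a<S$. There is $\delta>0$ such that the following holds for all large $n$ and every integer $2\le d\le\log\log n$. There is a set $X\subseteq\mc S^n$ of rank $\lfloor rn\rfloor$ with
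\[
C=|X|\ge a^{rn}
\]
that is recalled from $\delta n$ errors by a network of threshold neurons of depth $O(d)$ with
\[
n\cdot 2^{O((\log n)^{1/d}(\log\log n)^3)}
\]
synapses. The weights are polynomially bounded, and the biases are learned from any one pattern of $X$. If the rank is not prescribed, one can have $C\ge S^{(1-\varepsilon)n}$ for any fixed $\varepsilon>0$, with $\delta=\delta(S,\varepsilon)>0$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:recall} with $\varepsilon/2$, and then Theorem~\ref{thm:learn}. The two extra layers add $O(n)$ synapses. We obtain a class $X_0$ of at least $S^{(1-\varepsilon)n}$ patterns, which the network recalls after learning from any of its members. This proves the last assertion.

For the first, choose $\varepsilon<1-r$ so small that $S^{r-2\varepsilon}\ge a^r$, and put $k=\lfloor rn\rfloor$. A vector in a subspace of dimension $j$ is determined by some fixed $j$ coordinates, so the subspace contains at most $S^j$ patterns. Hence $X_0$ has rank at least $(1-\varepsilon)n\ge k$.

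Keep the patterns of $X_0$ whose last $n-k+1$ coordinates take their most frequent joint value. They lie in an affine space of dimension $k-1$, so their rank is at most $k$. For large $n$, their number is at least $S^{k-1-\varepsilon n}\ge a^{rn}$. Add further patterns of $X_0$, one at a time, until the rank equals $k$.
\end{proof}

The counting argument in this proof also shows that no base $a>S$ is possible. The next theorem shows that the factor multiplying $n$ in \eqref{eq:size} cannot be replaced by a constant at fixed depth. Its proof separates vertices by degree, a method used for superconcentrators in \cite{DDPW}. Superlinear bounds for encoders appear in \cite{GHKPV}.

\begin{theorem}\label{thm:lower}
Fix $S$, $t$, $z$ and $\delta>0$. Suppose a network of depth at most $t$ with at most $zn$ synapses recalls $C$ patterns from $\delta n$ errors. Then $C\le S^{o(n)}$, even if every neuron computes an arbitrary $\mc S$-valued function of its inputs.
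\end{theorem}
\begin{proof}
Suppose that $C\ge S^{\rho n}$ for some $\rho>0$ and infinitely many $n$. Place the inputs and neurons on levels $0,\dots,t$ so that every synapse goes upward. The degree of a vertex counts both its incoming and its outgoing synapses. Let $n\phi_n(k)$ be the total degree of the vertices of degree at most $k$. Then $\phi_n(k)\le2z$. After passing to a subsequence, $\phi_n(k)\to\phi(k)$ for every integer $k$, and $\phi$ increases to a finite limit $\phi(\infty)$.

Put $\eta=\rho/(4t+4)$. Choose positive integers $a_t,\dots,a_0$, in this order, so that
\[
\phi(\infty)-\phi(a_j)<\eta/P_j,\qquad P_j=\prod_{i>j}(1+a_i).
\]
Put $P=\prod_{i\ge0}(1+a_i)$, and choose an integer $b\ge\max_ja_j$ with $(2z/b)(2P/\delta+1)\le\rho/4$. A vertex on level $j$ is \emph{small} if its degree is at most $a_j$, \emph{large} if its degree exceeds $b$, and \emph{medium} otherwise. There are at most $2zn/b$ large vertices. For large $n$ in the subsequence, the medium vertices on level $j$ have total degree at most $\eta n/P_j$.

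Call an output \emph{spoiled} if it is medium, or if it is reached from a medium vertex by a path whose other vertices are all small. Paths of this kind that begin with a given synapse out of level $j$ reach at most $P_j$ small vertices. Hence at most $2(t+1)\eta n=\rho n/2$ outputs are spoiled.

Trace an unspoiled output backward, stopping at large vertices. We meet no medium vertex and at most $P$ small ones. The output is thus a function of the states of the large vertices and of at most $P$ inputs.

Divide the unspoiled outputs into at most $2P/\delta+1$ groups, each of size at most $\delta n/P$. Fix a group. Given a pattern $x$, set to $0$ the at most $\delta n$ inputs just associated with that group. The network still returns $x$. So the restriction of $x$ to the group is determined by the resulting states of the large vertices, and it takes at most $S^{2zn/b}$ values. Multiplying over the groups and the spoiled outputs gives $C\le S^{\rho n/4+\rho n/2}$, a contradiction.
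\end{proof}

\subsection{Comparison with Previous Work}
Table~\ref{tab} compares memories whose capacity is exponential in the pattern length. The earlier ones use fewer neurons and learn their weights. Ours recalls from a linear number of adversarial errors in constant time, and its size is optimal up to the factor $2^{(\log n)^{1/d+o(1)}}$.

\begin{table}[h]
\caption{Memories of exponential capacity}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Work & Errors & Recall & Learned\\ \hline
\cite{SK} & one per local network & iterative & weights\\ \hline
\cite{KSS14} & $\Theta(n)$, random & iterative & weights\\ \hline
\cite{MR} & $n/\mathrm{polylog}\,n$, any & iterative & weights\\ \hline
\cite{CF} & $\Theta(n)$, any & $\Omega(\log n)$ steps & weights\\ \hline
Theorem~\ref{thm:main} & $\Theta(n)$, any & $O(1)$ steps & biases\\ \hline
\end{tabular}
\end{table}

\section{Future Works}\label{sec:future}
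At constant depth, the number of synapses per pattern neuron must be unbounded, and it can be made smaller than $2^{(\log n)^\eta}$ for any fixed $\eta>0$. We do not know whether a polylogarithmic number suffices. Nor do we know whether constant recall time is possible with $O(n)$ threshold neurons and dense connections.

Our partitions and checks come from probabilistic arguments. It would be useful to make them explicit, and more useful still to learn constraints of this kind from data that were not designed for the network.

\begin{thebibliography}{99}
\small
\bibitem{SK} A. H. Salavati and A. Karbasi, ``Multi-level error-resilient neural networks with learning,'' arXiv:1202.2770, 2012.
\bibitem{KSS} K. R. Kumar, A. H. Salavati and A. Shokrollahi, ``Exponential pattern retrieval capacity with non-binary associative memory,'' in \emph{Proc. IEEE ITW}, 2011.
\bibitem{KSS14} A. Karbasi, A. H. Salavati and A. Shokrollahi, ``Convolutional neural associative memories: Massive capacity with noise tolerance,'' arXiv:1407.6513, 2014.
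\bibitem{CF} R. Chaudhuri and I. Fiete, ``Associative content-addressable networks with exponentially many robust stable states,'' arXiv:1704.02019, 2017.
\bibitem{IPS} R. Impagliazzo, R. Paturi and M. E. Saks, ``Size--depth tradeoffs for threshold circuits,'' \emph{SIAM J. Comput.}, vol.~26, 1997.
\bibitem{Hop} J. J. Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' \emph{Proc. Natl. Acad. Sci.}, vol.~79, 1982.
\bibitem{MPRV} R. McEliece, E. Posner, E. Rodemich and S. Venkatesh, ``The capacity of the Hopfield associative memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.
\bibitem{MR} A. Mazumdar and A. S. Rawat, ``Associative memory using dictionary learning and expander decoding,'' arXiv:1611.09621, 2016.
\bibitem{KKL} M. Shafiei Kafraj, D. Krotov and P. E. Latham, ``A biologically plausible dense associative memory with exponential capacity,'' arXiv:2601.00984, 2026.
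\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Zem} G. Z\'emor, ``On expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{DHIP} Y. Dikstein, M. Hopkins, R. Impagliazzo and T. Pitassi, ``High rate efficient local list decoding from HDX,'' arXiv:2601.22535, 2026.
\bibitem{GGHKR} S. Goldwasser, D. Gutfreund, A. Healy, T. Kaufman and G. N. Rothblum, ``Verifying and decoding in constant depth,'' in \emph{Proc. STOC}, 2007.
\bibitem{GHKPV} A. G\'al, K. A. Hansen, M. Kouck\'y, P. Pudl\'ak and E. Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{CT} L. Chen and R. Tell, ``Bootstrapping results for threshold circuits `just beyond' known lower bounds,'' in \emph{Proc. STOC}, 2019.
\bibitem{Sip} M. Sipser, ``Expanders, randomness, or time versus space,'' \emph{J. Comput. Syst. Sci.}, vol.~36, 1988.
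\bibitem{KS} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
\bibitem{KM} V. M. Kumar and G. Mon, ``Relaxed local correctability from local testing,'' ECCC Report TR23-093, 2023.
\bibitem{CY} G. Cohen and T. Yankovitz, ``Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries,'' in \emph{Proc. CCC}, 2024.
\bibitem{Eli} P. Elias, ``Error-free coding,'' \emph{IRE Trans. Inf. Theory}, vol.~4, 1954.
\bibitem{CSV} A. K. Chandra, L. Stockmeyer and U. Vishkin, ``Constant depth reducibility,'' \emph{SIAM J. Comput.}, vol.~13, 1984.
\bibitem{HAB} W. Hesse, E. Allender and D. A. M. Barrington, ``Uniform constant-depth threshold circuits for division and iterated multiplication,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
\bibitem{DDPW} D. Dolev, C. Dwork, N. Pippenger and A. Wigderson, ``Superconcentrators, generalizers and generalized connectors with limited depth,'' in \emph{Proc. STOC}, 1983.
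\end{thebibliography}

\end{document}
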